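\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\ov}{ov}

\title{Noise Is Not Enough: The Price of Private Convergence\\ Beyond Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avdiukhin, Dinitz, Fan and Yaroslavtsev showed that the Gaussian noise that makes SGD private also carries it past strict saddle points. As a result, second-order stationarity in dimension $d$ costs $\tilde O(\sqrt d)$ samples, no more than first-order stationarity. We show that this phenomenon ends at order two.
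Consider any method that sees the data through Gaussian-noised linear statistics of the loss, such as gradients, Hessians or higher derivatives. For every $p\ge3$, such a method needs $\Omega(d^{p/2})$ samples to find a stationary point of order $p$, however long it runs, and this exponent is tight. The exponential mechanism needs only $O(d)$ samples.
We also show that every private algorithm with polynomially many oracle calls needs $\tilde\Omega(d^{(p-1)/2})$ samples. For certifying that a given point is stationary, this second bound is tight at every order $p\ge2$.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{dmns} limits how much a trained model can depend on any one example. In empirical risk minimization, the examples define losses $f_1,\dots,f_n$, and the objective is
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\R^d .
\]
The usual way to make an optimizer private is to add Gaussian noise to everything it measures about $f$, as DP-SGD does with gradients~\cite{abadi}.

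When $f$ is non-convex, one settles for a stationary point. Privately finding a point with a small gradient takes $\Omega(\sqrt d)$ samples~\cite{arora}. Avdiukhin, Dinitz, Fan and Yaroslavtsev~\cite{source} proved that with $\tilde O(\sqrt d)$ samples, plain noisy SGD reaches a \emph{second-order} stationary point. They use no clipping, and they require smoothness only of the average loss. In their phrase, noise is all you need.

A second-order stationary point can still be a saddle, as the origin is for $x_1x_2x_3$. Such degenerate saddles arise from symmetry and over-parameterization, and stationarity of higher order was developed to rule them out~\cite{ag}. Noise moves the iterate off these points as well, and a privacy budget can be spread over arbitrarily many steps. This leads to our question:
\begin{center}\textit{Up to which order of stationarity is noise all you need?}\end{center}

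\subsection{Our Results}

The answer is two. We prove this for the class of \emph{Gaussian methods}. These repeatedly choose a linear statistic of a minibatch loss and observe it with Gaussian noise, keeping the sequence of observations private. The class contains the algorithm of~\cite{source} with any schedule of steps, batches and noise levels. It also allows momentum, averaging, preconditioning, variance reduction and noisy derivatives of every order.

\begin{theorem}[Informal, see Theorems~\ref{thm:gauss} and~\ref{thm:upper}]
For $p\ge3$, a private Gaussian method that finds an $\alpha$-approximate stationary point of order $p$ needs $n=\Omega(d^{p/2}/(\eps\alpha))$ samples. There is such a method with $n=\tilde O(d^{p/2}/(\eps\alpha^2))$.
\end{theorem}

The rate $d^{1/4}/\sqrt{n\eps}$ of~\cite{source} thus becomes $d^{p/4}/\sqrt{n\eps}$, and the power of $d$ in this rate cannot be lowered. Our second result makes no assumption on how the algorithm works.

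\begin{theorem}[Informal, see Theorems~\ref{thm:query} and~\ref{thm:upper}]
For $p\ge2$, a private algorithm with polynomially many oracle calls needs $n=\tilde\Omega(d^{(p-1)/2}/(\eps\alpha))$ samples to find an $\alpha$-approximate stationary point of order $p$, or to certify one. For certification, this is optimal up to logarithmic factors.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Task & Private algorithms & $p=2$ & $p\ge3$\\
\midrule
Find & Gaussian methods & $\sqrt d$ \cite{arora,source} & $d^{p/2}$\\
Find & polynomially many calls & $\sqrt d$ \cite{arora,source} & between $d^{(p-1)/2}$ and $d^{p/2}$\\
Find & unrestricted & $\sqrt d$ \cite{arora,source} & at most $d$\\
Certify & polynomially many calls & $\sqrt d$ & $d^{(p-1)/2}$\\
Certify & unrestricted & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{Sample complexity as a function of $d$, up to logarithmic factors.}
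\end{table}

\paragraph{Adding noise is suboptimal.}
At order three, Gaussian methods need $d^{3/2}$ samples, while exhaustive private search needs at most $d$. The gap remains when every individual loss is Lipschitz and smooth.

\paragraph{Other algorithms do not restore $\sqrt d$.}
Theorem~\ref{thm:query} requires privacy only of the final output. It therefore covers clipping and analyses that keep the iterates hidden. From order four on, it separates algorithms with polynomially many oracle calls from unrestricted ones, although polynomially many calls suffice without privacy.

\paragraph{Limits of the results.}
For finding a point, we do not match the dependence on $\alpha$, and a factor $\sqrt d$ remains open for general algorithms with polynomially many calls. Our upper bounds count samples and oracle calls, and do not run in polynomial time. Our notion of stationarity has dimension-free tolerances, like the usual second-order notion. The polynomial-time third-order guarantee of~\cite{ag} instead loses powers of $d$.

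\subsection{Technical Overview}

The hard objective has a flat saddle at the origin, described by an order-$p$ tensor. This tensor is a rank-one \emph{spike} plus a random \emph{background} that is smaller by a constant factor. Every stationary point of order $p$ is correlated with the spike.

We first turn privacy into a budget on the total precision of a Gaussian method, by perturbing one loss with a random tensor. We then show that locating the spike takes as much precision as reading a constant fraction of the background. For matrices this is false, since the power method amplifies a weak correlation at a geometric rate. With three or more factors, what the method learns about one factor is controlled by a \emph{product} of correlations in two others. That product is too small to start the amplification.

For general algorithms we drop the background. At a point chosen without knowledge of the spike, the gradient of the spike has size $\tilde O(d^{-(p-1)/2})$. If $n$ is small, about $1/\eps$ examples can carry this whole signal. Privacy then prevents the algorithm from relying on it.

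\subsection{Related Work}

\textbf{Private stationary points.}
Private second-order guarantees are known for noisy gradient descent~\cite{wcx}, for methods with noisy Hessians~\cite{gw}, and for variance-reduced methods~\cite{glot,lt,tao}. Lowy, Ullman and Wright~\cite{luw} improve the rates in some regimes with the exponential mechanism. These works concern orders one and two. The lower bound that previously applied at higher orders is, to our knowledge, the first-order bound $\Omega(\sqrt d/(\eps\alpha))$ of Arora et al.~\cite{arora}. Menart and Nikolov~\cite{mn} bound the running time of convex optimizers whose oracle answers are private. Our first theorem has a similar privacy requirement, but it bounds the sample size.

\textbf{Higher-order stationarity.}
Our definition is a quantitative form of that of Anandkumar and Ge~\cite{ag}. Our algorithm descends along Taylor models, as is standard without privacy~\cite{cgt}.

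\textbf{Lower-bound techniques.}
The spiked tensor model is due to Montanari and Richard~\cite{mr}. Orthogonalizing adaptive measurements and bounding truncated likelihood ratios are ideas from Simchowitz, El Alaoui and Recht~\cite{ser}. Kacham and Woodruff~\cite{kw} obtain nearly logarithmic lower bounds on the number of rounds of general linear measurements. A recent preprint~\cite{obs} determines the number of contraction queries at order three, for spikes polynomially stronger than ours. Related bounds are known for statistical queries~\cite{dh} and polynomial bandits~\cite{huang}. We need a bound for a weak spike and arbitrarily many noisy measurements, and we prove it in Lemma~\ref{lem:sensing}. Lemma~\ref{lem:budget} uses the correlation test of fingerprinting arguments~\cite{buv,cwz}. The soft projection and the flattening of a function along hidden directions come from Carmon et al.~\cite{cdhs}.

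\textbf{Roadmap.}
Section~\ref{sec:pre} sets up the model. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} the upper bounds. Two lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

The order $p\ge2$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change between lines. For a tensor $S$, we write $\|S\|$ for the maximum of $|S[v_1,\dots,v_k]|$ over unit vectors, and $\|S\|_F$ for the Euclidean norm of its entries. A dataset is a list of $n\ge2$ smooth losses with average $f$.

\begin{assumption}[Bounded noise]\label{ass:noise}
$\|\nabla f_i(x)-\nabla f(x)\|\le\sigma$ for all $i$ and $x$.
\end{assumption}

\begin{assumption}[Regularity of order $p$]\label{ass:reg}
$f(0)-\inf f\le1$, and $\|\nabla^kf(x)\|\le1$ for all $x$ and all $2\le k\le p+1$.
\end{assumption}

For $p=2$ this is the setting of~\cite{source} with normalized constants. Their sub-Gaussian condition is equivalent to Assumption~\ref{ass:noise} up to a factor $\sqrt{1+\ln n}$ in $\sigma$.

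\begin{definition}[Differential privacy]
Let $0<\eps\le1$. An algorithm $\mathcal A$ is $(\eps,\delta)$-private if $\P[\mathcal A(D)\in O]\le e^\eps\,\P[\mathcal A(D')\in O]+\delta$ for all events $O$ and all datasets $D,D'$ that satisfy Assumption~\ref{ass:noise} and differ in one loss.
\end{definition}

For two such datasets, the triangle inequality gives $(n-1)\|\nabla f-\nabla f'\|\le2\sigma$. Hence
\begin{equation}\label{eq:sens}
\|\nabla f(x)-\nabla f'(x)\|\le4\sigma/n\quad\text{for all }x.
\end{equation}

\begin{definition}[$(\alpha,p)$-stationary point]
For $0<\alpha\le1$, let
\[
w(h)=\alpha\|h\|+\|h\|^{p+1},\qquad \score_f(x)=\sup_{h\ne0}\frac{f(x)-f(x+h)}{w(h)} .
\]
The point $x$ is $(\alpha,p)$-stationary if $\score_f(x)\le1$.
\end{definition}

For $p=2$ this is the usual notion up to constants. By Taylor's theorem, $\|\nabla f(x)\|\le\alpha$ and $\nabla^2f(x)\succeq-\sqrt\alpha I$ imply $(2\alpha,2)$-stationarity. Conversely, $(\alpha,2)$-stationarity implies $\|\nabla f(x)\|\le\alpha$ and $\nabla^2f(x)\succeq-5\sqrt\alpha I$.

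A \emph{finder} outputs an $(\alpha,p)$-stationary point with probability at least $1/3$. A \emph{certifier} is given a point $x$. With probability at least $9/10$, it accepts if $\score_f(x)\le1/4$ and rejects if $\score_f(x)>1$. These guarantees are required only when both assumptions hold. An \emph{oracle call} $(i,x)$ returns the value and all derivatives of $f_i$ at $x$.

\begin{definition}[Gaussian method]
In round $t$, the method uses its earlier observations and its own coins to choose a batch size $B_t$ and a linear map $\ell_t$ from smooth functions to a Euclidean space. A fresh uniformly random batch $\mathcal B_t\subseteq[n]$ of size $B_t$ is drawn and kept hidden. The method observes
\[
y_t=\ell_t\Big(\avg_{i\in\mathcal B_t}f_i\Big)+z_t,\qquad z_t\sim\mathcal N(0,I).
\]
It has no other access to the data. The total number of observed coordinates has a finite but arbitrary bound. The method is private if its transcript $(B_t,\ell_t,y_t)_t$ is private.
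\end{definition}

Noisy SGD with noise scale $\Delta$ is the case $\ell_t(g)=\nabla g(x_t)/\Delta$. Privacy proofs by composition, including those with amplification by subsampling, give privacy of the transcript.

We use one fact about random tensors, which follows from a net argument~\cite{ts} and Gaussian concentration. If $G$ has order at most $p$, side length $m$ and independent standard Gaussian entries, then
\begin{equation}\label{eq:inj}
\P\big[\|G\|>C\sqrt m+t\big]\le e^{-t^2/2}.
\end{equation}
In particular, there is $C_1\ge1$ such that $\|G\|\le C_1\sqrt m$ with probability at least $1-e^{-m}$.

\section{Lower Bounds and Analysis}\label{sec:lower}

Section~\ref{ssec:dp} shows what privacy implies about a Gaussian method. Section~\ref{ssec:hard} constructs the hard objective, and Section~\ref{ssec:combine} combines the two. Section~\ref{ssec:general} treats arbitrary algorithms.

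\subsection{Analysis of Differential Privacy}\label{ssec:dp}

\begin{lemma}[Precision budget]\label{lem:budget}
Let $D=(f,\dots,f)$ and $D'=(f+g,f,\dots,f)$, where $\|\nabla g\|\le\sigma$ everywhere. Consider an $(\eps,\delta)$-private Gaussian method with $\delta\le\eps^2$, and let $V=n^{-2}\sum_t\|\ell_t(g)\|^2$. For every $\mu>0$,
\[
\P_D[V>\mu^2]\le11\eps/\mu+4n\delta .
\]
\end{lemma}

\begin{proof}
Let $v_t=\ell_t(g)/n$. Choose weights $\gamma_t\in[0,1]$ with $\sum_t\gamma_t^2\|v_t\|^2=\min(V,\mu^2)$: take $\gamma_t=1$ until the sum would exceed $\mu^2$, then one fractional weight, then zeros. Each $\gamma_t$ is determined before $\mathcal B_t$ and $z_t$ are drawn. With fresh standard Gaussian vectors $z_t'$, define
\[
Y=\sum_t\Big\langle\gamma_tv_t,\ \gamma_t\big(y_t-\ell_t(f)\big)+\sqrt{1-\gamma_t^2}\,z_t'\Big\rangle .
\]
This is a post-processing of the transcript.

Write $Y=M+Z$, where $M=\sum_t\ip{\gamma_tv_t,\gamma_tz_t+\sqrt{1-\gamma_t^2}\,z'_t}$. On both datasets, $M$ is a sum of martingale differences with $\E M^2\le\mu^2$. On $D$ we have $Z=0$. On $D'$ we have
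\[
Z=\sum_t\frac{n\,\mathbf 1[1\in\mathcal B_t]}{B_t}\,\gamma_t^2\|v_t\|^2\in[0,n\mu^2],\qquad \E_{D'}Z=\E_{D'}\min(V,\mu^2).
\]
Let $\rho,\rho'$ be the densities of $Y$ on $D,D'$ with respect to a common measure. Pointwise,
\[
|\rho'-\rho|\le(e^\eps-1)\rho+(\rho'-e^\eps\rho)_++(\rho-e^\eps\rho')_+ .
\]
The last two terms have mass at most $\delta$ each, and are bounded by $\rho'$ and $\rho$ respectively. Integrate $|Y|$ against this inequality. Since $(|Y|-n\mu^2)_+\le|M|$, Cauchy--Schwarz gives
\[
\E_{D'}\min(V,\mu^2)=\E_{D'}Y-\E_DY\le2\eps\mu+(n\mu^2\delta+\mu\sqrt\delta)+\mu\sqrt\delta .
\]
Thus $\P_{D'}[V>\mu^2]\le4\eps/\mu+n\delta$. As $V$ is a function of the transcript, one more use of privacy proves the claim.
\end{proof}

\subsection{The Hard Objective}\label{ssec:hard}

Let $m=\lfloor d/p\rfloor$ and $N=m^p$. Put $\pi(x)=x/\sqrt{1+\|x\|^2}$, and let $\pi_1(x),\dots,\pi_p(x)$ be its first $p$ blocks of $m$ coordinates. For $S\in(\R^m)^{\otimes p}$, define
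\[
q_S(x)=S[\pi_1(x),\dots,\pi_p(x)],\qquad \psi(x)=\|\pi(x)\|^{2p}\sqrt{1+\|x\|^2}.
\]
The map $\pi$ is $1$-Lipschitz and takes values in the unit ball. The derivatives of $\pi$ and $\psi$ of each positive order are bounded independently of $d$. So there is $C_0\ge3$ that bounds the derivatives of orders $1,\dots,p+1$ of both $q_S$ and $\psi-q_S$ whenever $\|S\|\le3$. We also have
\begin{equation}\label{eq:psi}
0\le\psi(x)\le\|x\|^{2p},\qquad\|\nabla\psi(x)\|\ge\|\pi(x)\|^{2p+1},
\end{equation}
where the last bound comes from the radial derivative.

Let $\kappa\le1/10$ be a small constant, fixed in the next lemma. For $\alpha\le\kappa/C_0$, set $r=(C_0\alpha/\kappa)^{1/p}\le1$. We rescale functions by
\[
\overline F(x)=\frac{r^{p+1}}{C_0}F(x/r),\qquad\text{so that}\qquad\nabla\overline F(x)=\frac\alpha\kappa\nabla F(x/r).
\]
The hard objective is $f_S=\overline\psi-\overline{q_S}$. It satisfies Assumption~\ref{ass:reg} and is $1$-Lipschitz when $\|S\|\le3$. For unit vectors $u_1,\dots,u_p\in\R^m$, define the spike and the overlap by
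\[
U=u_1\otimes\dots\otimes u_p,\qquad\ov(x)=\max_j|\ip{\pi_j(x/r),u_j}|.
\]

\begin{lemma}[Stationary points reveal the spike]\label{lem:land}
If $\kappa=\kappa(p)$ is small enough and $\|S-U\|\le\kappa$, then every $(\alpha,p)$-stationary point $x$ of $f_S$ has $\ov(x)>\kappa$.
\end{lemma}

\begin{proof}
Let $F=\psi-q_S$ and $y=x/r$. Stationarity says that for all $z$,
\begin{equation}\label{eq:scaled}
0\le F(z)-F(y)+\kappa\|z-y\|+C_0\|z-y\|^{p+1}.
\end{equation}
In particular $\|\nabla F(y)\|\le\kappa$. Suppose that $\ov(x)\le\kappa$. Writing $q_S=q_U+q_{S-U}$, we get $|q_S(y)|\le2\kappa$ and $\|\nabla q_S(y)\|\le2p\kappa$. By~\eqref{eq:psi}, $F(y)\ge-2\kappa$ and $\|\pi(y)\|^{2p+1}\le(2p+1)\kappa$. So $\|y\|\to0$ as $\kappa\to0$, uniformly in $d$.

Take $z=t\,(u_1,\dots,u_p,0)$. The right-hand side of~\eqref{eq:scaled} is at most
\[
p^pt^{2p}-t^p(1+pt^2)^{-p/2}+C_0(t\sqrt p)^{p+1}+o_{\kappa\to0}(1).
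\]
This is negative if we first choose a small $t>0$ and then a small $\kappa$, a contradiction.
\end{proof}

The next lemma says that the spike cannot be located cheaply. It is proved in Appendix~\ref{app:sensing}.

\begin{lemma}[Locating the spike]\label{lem:sensing}
For $p\ge3$, $\Lambda\ge1$ and $\kappa>0$, there is $\varphi>0$ such that the following holds for all large $m$. Let $X=\lambda U+G$, where $\lambda=\sqrt{\Lambda m}$, the $u_j$ are independent uniform unit vectors, and $G$ is an independent standard Gaussian tensor. A randomized strategy makes a bounded number of adaptive measurements $\ip{a_t,X}+z_t$, with fresh $z_t\sim\mathcal N(0,1)$. It then outputs $\hat u_1,\dots,\hat u_p$ in the unit ball. If $\sum_t\|a_t\|_F^2\le\varphi N$ on every run, then
\[
\P\Big[\max_j|\ip{\hat u_j,u_j}|>\kappa\Big]\le\kappa .
\]
Neither $\varphi$ nor the threshold for $m$ depends on the number of measurements.
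\end{lemma}

\subsection{Gaussian Methods at Degenerate Saddle Points}\label{ssec:combine}

\begin{theorem}\label{thm:gauss}
Let $p\ge3$, $d\ge C$, $\alpha\le c$ and $\delta\le c\min(\eps^2,1/n)$. Every $(\eps,\delta)$-private Gaussian finder has
\[
n\ge\frac{c\,\sigma\,d^{p/2}}{\eps\alpha}.
\]
This holds even if privacy is required only on datasets that satisfy both assumptions. If privacy and accuracy are required only when each $f_i$ is itself $1$-Lipschitz and satisfies Assumption~\ref{ass:reg}, then $n\ge c\,d^{p/2}/\eps$.
\end{theorem}

\begin{proof}
Take $\kappa$ from Lemma~\ref{lem:land} and $\Lambda=(C_1/\kappa)^2$. Draw $X$ as in Lemma~\ref{lem:sensing}, and run the method on the dataset $D$ of $n$ copies of $f_{X/\lambda}$. With probability at least $1-e^{-m}$, we have $\|X/\lambda-U\|\le\kappa$. By Lemma~\ref{lem:land}, the output $\hat x$ satisfies
\[
\P[\ov(\hat x)>\kappa]\ge(1-e^{-m})/3 .
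\]

\emph{The method must use high precision.}
Coordinate $i$ of $\ell_t(\overline{q_{S/\lambda}})$ is linear in $S$, so it equals $\ip{a_{t,i},S}$ for some tensor $a_{t,i}$. The batches have no effect on $D$. Hence the coordinates of $\ell_t(\overline\psi)-y_t$ are measurements of $X$ of the kind in Lemma~\ref{lem:sensing}. Let $A=\sum_{t,i}\|a_{t,i}\|_F^2$. Apply that lemma to the strategy that simulates the method and outputs $\hat u_j=\pi_j(\hat x/r)$, but gives up just before its cost would exceed $\varphi N$. We get $\P[\ov(\hat x)>\kappa]\le\kappa+\P[A>\varphi N]$. Thus $\P[A>\varphi N]\ge1/5$ for large $m$.

\emph{Privacy forbids high precision.}
Let $G'$ be an independent standard Gaussian tensor, and put
\[
g=\omega\,\overline{q_{G'/\lambda}},\qquad\omega=\min\Big(\frac{\sigma}{C_0\alpha},\,n\Big).
\]
Except with probability $2e^{-m}$, both $\|G\|$ and $\|G'\|$ are at most $\kappa\lambda$. In that case $\|\nabla g\|\le\omega C_0\alpha\le\sigma$. Moreover, adding $g$ to one loss gives an average $f_S$ with $\|S\|\le1+2\kappa$. So both datasets of Lemma~\ref{lem:budget} satisfy both assumptions.

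For this $g$ we have $V=(\omega/n)^2\sum_{t,i}\ip{a_{t,i},G'}^2$. The run on $D$ is independent of $G'$. Given the run, $V$ is a nonnegative Gaussian quadratic form with mean $(\omega/n)^2A$, and its second moment is at most three times its squared mean. By the Paley--Zygmund inequality, it exceeds half its mean with probability at least $1/12$. Set $\mu^2=(\omega/n)^2\varphi N/2$, and average Lemma~\ref{lem:budget} over $X$ and $G'$:
\[
\frac1{60}\le\P[V>\mu^2]\le2e^{-m}+\frac{11\eps}\mu+4n\delta .
\]
Therefore $\mu\le C\eps$, that is, $n\ge c\,\omega\sqrt N/\eps$. For large $d$ this rules out $\omega=n$, and the first bound follows.

For the last claim take $\omega=1$. Every individual loss is then of the form $f_S$ with $\|S\|\le3$, and Lemma~\ref{lem:budget} uses privacy only for the pair $D,D'$.
\end{proof}

\subsection{Arbitrary Algorithms and Private Certification}\label{ssec:general}

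\begin{theorem}\label{thm:query}
Let $p\ge2$, $\alpha\le\min(c,\sigma)$, $\delta\le\eps/100$ and $2\le Q\le e^{cd}$. Every $(\eps,\delta)$-private finder or certifier that makes at most $Q$ oracle calls has
\[
n\ge\frac{c\,\sigma}{\eps\alpha}\Big(\frac d{\log Q}\Big)^{(p-1)/2}.
\]
\end{theorem}

\begin{proof}
Draw $u_1,\dots,u_p$ uniformly and independently. For fixed $x$, we have $\P[\ov(x)\ge\tau]\le2pe^{-m\tau^2/2}$. Choose $\tau=C\sqrt{\log Q/d}$ so that this is at most $10^{-3}/(Q+1)$. The bound on $Q$ lets us assume that $\tau$ is below any given constant. In particular, $\tau\le\kappa$.

Fix a smooth $\chi:\R^p\to[0,1]$ that equals $1$ on $[-1,1]^p$ and vanishes outside $[-2,2]^p$. Let $t(x)=(\ip{\pi_j(x),u_j})_{j\le p}$ and
\[
\zeta(x)=q_U(x)\,\chi(t(x)/\tau).
\]
This is $\tau^p$ times a fixed smooth compactly supported function of $t(x)/\tau$. Hence $\|\nabla^l\zeta\|\le C\tau^{p-l}$ for $l\le p$. The loss $f^\circ=f_U+\overline\zeta$ equals $\overline\psi$ on the open set $\{\ov<\tau\}$.

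Let $k=\min(n,\lceil1/\eps\rceil)$. For $0\le j\le k$, let $D_j$ consist of $j$ copies of $f^\circ-(n/k)\overline\zeta$ and $n-j$ copies of $f^\circ$. The average of $D_k$ is $f_U$. The gradients of any two of these losses differ by at most $C\alpha\tau^{p-1}\max(1,n\eps)$. If the claimed bound fails, this is at most $\sigma$, so every $D_j$ satisfies Assumption~\ref{ass:noise}. Since $k\eps\le2$, applying privacy $k$ times gives
\begin{equation}\label{eq:group}
\P_{D_k}[O]\le e^2\big(\P_{D_0}[O]+0.02\big)
\end{equation}
for every $u$ and every event $O$.

Now run the algorithm on $n$ copies of $\overline\psi$. This run is independent of $u$. With probability at least $1-10^{-3}$, all its queries, and its output point if there is one, have overlap below $\tau$. In that case the run on $D_0$ with the same coins is identical.

For a finder, take $O=\{\ov>\kappa\}$ and average~\eqref{eq:group} over $u$. By Lemma~\ref{lem:land}, we get $1/3\le0.021e^2$, which is false.

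For a certifier, take the candidate $x=0$ and let $O$ be rejection. The origin minimizes $\overline\psi$, so the average rejection probability on $D_0$ is at most $0.101$. By Lemma~\ref{lem:land}, the origin is not stationary for $f_U$. We get $0.9\le0.121e^2$, which is also false.
\end{proof}

\paragraph{Where privacy is used.}
The averages of the $D_j$ have bounded derivatives up to order $p$, but need not satisfy the bound at order $p+1$. For $p\ge3$, all the $D_j$ therefore lie in the class of~\cite{source}, and privacy on that class suffices. For $p=2$, the proof needs privacy also on datasets whose average violates the Lipschitz Hessian bound.

\paragraph{The selection step of noisy SGD.}
In~\cite[Section~3.4]{source}, an iterate is tested by adding noise of scale $1/(n\eps)$ to the smallest eigenvalue of the Hessian. This calibration needs each loss to be smooth. Indeed, start from the zero dataset with $n\ge2\sigma$, and replace one loss by $(\sigma/b)\cos(bx_1)$ with $b=\sqrt{n/\sigma}$. Both assumptions hold for $p=2$, but the eigenvalue at the origin moves by $\sqrt{\sigma/n}$. The certifier below gives a valid test within the $\tilde O(\sqrt d)$ samples that noisy SGD already uses.

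\section{Upper Bounds}\label{sec:upper}

Individual losses may have unbounded higher derivatives, so we estimate the Taylor model of $f$ from gradients. Let $\varrho=c_1\alpha^{1/p}$ for a small constant $c_1\le1$. For a list $A=(A_1,\dots,A_p)$ of tensors of orders $1,\dots,p$, put
\[
\mathsf m_A(h)=\sum_{k=1}^p\frac{\varrho^{1-k}}{k!}A_k[h,\dots,h].
\]
For $1\le k\le p$ we have $\varrho^{p+1-k}\|h\|^k\le c_1w(h)$. Hence
\begin{equation}\label{eq:model}
|\mathsf m_A(h)|\le2c_1\varrho^{-p}\max_k\|A_k\|\cdot w(h).
\end{equation}

\begin{lemma}[Taylor model]\label{lem:taylor}
For every $x$ and $\beta\in(0,1)$, there is a random linear map $L=(L_1,\dots,L_p)$ that uses gradients at $\mathrm{poly}(d,1/\alpha,1/\beta)$ points and has the following properties.
\begin{enumerate}
\item For every smooth $g$, we always have $\|L(g)\|_F\le Cd^{(p-1)/2}\sup\|\nabla g\|$.
\item Let $f$ satisfy Assumption~\ref{ass:reg}. With probability at least $1-\beta$, every $A$ with $\max_k\|A_k-L_k(f)\|\le\varrho^p$ satisfies $|f(x+h)-f(x)-\mathsf m_A(h)|\le w(h)/4$ for all $h$.
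\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:taylor}.

\begin{theorem}\label{thm:upper}
Let $p\ge2$ and $0<\delta\le1/2$.
\begin{enumerate}
\item There is an $(\eps,\delta)$-private Gaussian finder if $n\ge C\sigma d^{p/2}\sqrt{\log(1/\delta)\log(2/\alpha)}/(\eps\alpha^2)$.
\item There is an $(\eps,0)$-private certifier if $n\ge C\sigma d^{(p-1)/2}/(\eps\alpha)$.
\item With unrestricted access to the losses, there is an $(\eps,0)$-private finder if $n\ge C\sigma d\log(2/\alpha)/(\eps\alpha)$, and an $(\eps,0)$-private certifier if $n\ge C\sigma/(\eps\alpha)$.
\end{enumerate}
The first two algorithms evaluate $n\cdot\mathrm{poly}(d,1/\alpha)$ gradients.
\end{theorem}

\begin{proof}
\emph{Part 1.} Let $T=\lfloor16/\alpha^2\rfloor+1$ and $\Delta=C\sigma d^{(p-1)/2}\sqrt{T\log(1/\delta)}/(n\eps)$. Start at $x=0$, and repeat the following at most $T$ times.
\begin{enumerate}
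\item[(i)] Draw $L$ at $x$ with $\beta=1/(10T)$, and observe $A=L(f)+\mathcal N(0,\Delta^2I)$.
\item[(ii)] If $\mathsf m_A(h)\ge-\frac34w(h)$ for all $h$, output $x$.
\item[(iii)] Otherwise take a violating $h$, and move a distance $\max(\|h\|,\alpha/4)$ in its direction.
\end{enumerate}
An adaptive sequence of $T$ Gaussian mechanisms of Euclidean sensitivity $s$ is $(\eps,\delta)$-private when the noise scale is at least $Cs\sqrt{T\log(1/\delta)}/\eps$~\cite{bs}. So privacy follows from~\eqref{eq:sens} and Lemma~\ref{lem:taylor}.

By~\eqref{eq:inj}, with probability at least $9/10$ all noise tensors have norm at most $C\Delta(\sqrt d+\sqrt{\log T})\le\varrho^p$. Thus, with probability at least $4/5$, every model has error at most $w/4$. Assume this. A point output in step (ii) is then stationary. In step (iii) we have $f(x+h)<f(x)-\alpha\|h\|/2$. If $\|h\|\ge\alpha/4$, the move decreases $f$ by at least $\alpha^2/8$. Otherwise, smoothness shows that the derivative of $f$ at $x$ along $h/\|h\|$ is at most $-3\alpha/8$, and the move decreases $f$ by at least $\alpha^2/16$. Since $f(0)-\inf f\le1$, fewer than $T$ moves occur.

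\emph{Part 2.} Draw $L$ with $\beta=1/20$, and compute $\sup_{h\ne0}\big(-\mathsf m_{L(f)}(h)/w(h)\big)$. With probability at least $19/20$, this is within $1/4$ of $\score_f(x)$. By~\eqref{eq:sens}, \eqref{eq:model} and Lemma~\ref{lem:taylor}, its sensitivity is at most $s=C\sigma d^{(p-1)/2}/(n\alpha)$. Add Laplace noise of scale $s/\eps$, and accept if the result is at most $5/8$. The noise is smaller than $1/8$ in absolute value with probability at least $19/20$.

\emph{Part 3.} By~\eqref{eq:sens}, $\score_f(x)$ has sensitivity at most $s=4\sigma/(n\alpha)$. Laplace noise gives the certifier. For the finder, let $x^*$ minimize $f(x)+\alpha\|x\|/4$. Then $\|x^*\|\le4/\alpha$ and $\score_f(x^*)\le1/4$. By smoothness, the score is $(1/\alpha)$-Lipschitz in $x$. So an $(\alpha/4)$-net of the ball of radius $4/\alpha$ contains a point of score at most $1/2$. Such a net can be chosen with $K\le(33/\alpha^2)^d$ points. With probability at least $1-e^{-2}$, the exponential mechanism~\cite{mt} returns a net point whose score is within $2s(\ln K+2)/\eps\le1/2$ of the minimum.
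\end{proof}

\section{Conclusion}

For methods that obtain privacy by adding Gaussian noise to linear statistics, the exponent of $d$ in the sample complexity at orders $1,2,3,4,\dots$ is $\frac12,\frac12,\frac32,2,\dots$. Second order is the only order that comes for free. It remains open whether an algorithm with polynomially many oracle calls can find stationary points with the $d^{(p-1)/2}$ samples that suffice to certify them.

\appendix

\section{Proof of Lemma~\ref{lem:sensing}}\label{app:sensing}

In this appendix, order-$p$ tensors are vectors in $\R^N$, and $|\cdot|$ is the Euclidean norm. Let $\nu$ be the uniform measure on $(\mathbb S^{m-1})^p$. We use two standard properties of $\nu$~\cite{ledoux}. The first is the Poincar\'e inequality $\mathrm{Var}_\nu\,g\le\E_\nu|\nabla g|^2/(m-1)$. The second is concentration: for some constant $c_2>0$,
\begin{equation}\label{eq:conc}
\nu(\mathcal G)\ge1/2\quad\Longrightarrow\quad\nu\{u:\mathrm{dist}(u,\mathcal G)>s\}\le2e^{-c_2s^2m}.
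\end{equation}

\subsection{A Fixed Set of Measurements}

We first show that a small set of measurements can capture much of $U$ only through one of its factors. The error term is $s^2$, where a direct use of~\eqref{eq:conc} would give $s$. The rest of the proof depends on this gain.

\begin{lemma}\label{lem:fixed}
Let $0\preceq\Pi\preceq I$ be an $N\times N$ matrix with $\tr\Pi\le\varphi N$. There are orthogonal projections $P_1,\dots,P_p$ on $\R^m$, determined by $\Pi$ and of rank at most $\sqrt\varphi\,m$, with the following property. For each $s\in(0,1]$, outside a set of $\nu$-measure $2e^{-c_2s^2m}$,
\[
|\Pi^{1/2}U|\le\sum_j|P_ju_j|+C(\varphi^{1/4}+s^2).
\]
\end{lemma}

\begin{proof}
Write $U^{j\to h}$ for $U$ with $u_j$ replaced by $h$. Let $\Pi_j$ be the matrix of the quadratic form $h\mapsto\E_\nu|\Pi^{1/2}U^{j\to h}|^2$. Its trace is $\tr\Pi/m^{p-1}\le\varphi m$. Let $P_j$ project onto its eigenvectors with eigenvalue above $\sqrt\varphi$, and put $A=\Pi^{1/2}\bigotimes_j(I-P_j)$. Telescoping gives $|\Pi^{1/2}U|\le\sum_j|P_ju_j|+|AU|$. It remains to bound $|AU|$.

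Let $\Gamma_j(u)$ be the matrix of the form $h\mapsto|AU^{j\to h}|^2$. The covariance of $(I-P_i)u_i$ is at most $I/m$, so
\[
\E\,\Gamma_j\preceq(I-P_j)\Pi_j(I-P_j)\preceq\sqrt\varphi\,I .
\]
Next let $\Gamma=A^\top A$. Since $0\preceq\Gamma\preceq I$, we have $\|\Gamma\|_F^2\le\tr\Gamma\le\varphi N$. Split $\Gamma$ into $m^2$ blocks $\Gamma^{ab}$ according to the $j$-th index. Entry $(a,b)$ of $\Gamma_j(u)$ is $\ip{U_{-j},\Gamma^{ab}U_{-j}}$, where $U_{-j}=\bigotimes_{i\ne j}u_i$. Its gradient in any one factor has norm at most $|\Gamma^{ab}U_{-j}|+|(\Gamma^{ab})^\top U_{-j}|$. The mean square of this is at most $4\|\Gamma^{ab}\|_F^2/m^{p-1}$. Summing the Poincar\'e inequality over all entries gives
\[
\E\|\Gamma_j-\E\Gamma_j\|_F^2\le\frac{4(p-1)\|\Gamma\|_F^2}{(m-1)m^{p-1}}\le8p\varphi .
\]
By Markov's inequality, the set $\mathcal G=\{u:\|\Gamma_j(u)\|\le5p\sqrt\varphi\text{ for all }j\}$ has measure at least $1/2$.

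Suppose $u=v+h$ with $v\in\mathcal G$ and $|h|\le s$. Expand $AU$ multilinearly. Each term with at most one factor $h_j$ has norm at most $(5p\sqrt\varphi)^{1/2}$. Every other term has norm at most $s^2$. Now apply~\eqref{eq:conc}.
\end{proof}

\subsection{Adaptive Measurements}

Fix the coins of the strategy, and pad it with zero measurements to a fixed length. Let $\eta>0$ be a small constant, to be chosen in terms of $p,\Lambda,\kappa$. Set
\[
\varphi=\eta^4,\qquad R=4\eta\lambda^2,\qquad s^2=8\eta\Lambda/c_2\le1 .
\]
The bound in~\eqref{eq:conc} is then $2e^{-2R}$. All $o(1)$ terms refer to $m\to\infty$ and are uniform over strategies.

\paragraph{Step 1: Orthogonalizing the noise.}
Measurement $t$ is the inner product of $(a_t,e_t)$ with $(\lambda U,0)+(G,z)$, where $e_t$ is a coordinate vector and $(G,z)$ is standard Gaussian. Apply Gram--Schmidt to the vectors $(a_t,e_t)$ as they arrive. Let $b_t\in\R^N$ be the first component of the $t$-th orthonormal vector. By rotation invariance, the observations are equivalent to
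\[
w_t=\theta_t+\xi_t,\qquad\theta_t=\lambda\ip{b_t,U},
\]
where $b_t$ is determined by $w_1,\dots,w_{t-1}$, and $\xi_t$ is standard Gaussian given $u$ and the past.

Before normalization, the $t$-th vector has $e_t$-coordinate $1$ and squared norm at most $1+|a_t|^2$. Hence $|b_t|^2\le1-1/(1+|a_t|^2)\le|a_t|^2$. Together with Bessel's inequality, this shows that $\Pi_t=\sum_{i\le t}b_ib_i^\top$ satisfies $\Pi_t\preceq I$ and $\tr\Pi_t\le\varphi N$.

Replace each $b_t$ by $k=\lceil\lambda^4\rceil$ copies of $b_t/\sqrt k$ with independent noise. The sum of these observations, divided by $\sqrt k$, simulates the original one, and both bounds on $\Pi_t$ remain valid. So we may assume that $|b_t|^2\le\lambda^{-4}\le\eta$ and $|\theta_t|\le1/\lambda\le1$.

\paragraph{Step 2: Stopping before much is learned.}
Call step $t$ a \emph{checkpoint} if $\lfloor\tr\Pi_t/\eta\rfloor$ increases at that step. At each checkpoint, a referee who knows $u$ halts the process if $\ip{U,\Pi_tU}\ge\eta$. After a halt, all remaining $b_t$ and all outputs are set to zero. The halting decisions are public.

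Let $J$ be the index of the checkpoint at which the process halts, or $\infty$ if it does not halt. It takes at most $K=\lfloor N/\eta\rfloor+1$ values. Let $W=(J,w)$. The final matrix $\Pi$ is a function of $W$. The trace grows by at most $2\eta$ from one checkpoint to the next, so $\sum_t\theta_t^2\le3\eta\lambda^2$ always.

Let $\mathbb Q$ be the law under which $J$ is uniform and the $w_t$ are independent standard Gaussians. Given $u$, the density $\mathcal L_u$ of $W$ with respect to $\mathbb Q$ is $K\exp\big(\sum_t(\theta_tw_t-\theta_t^2/2)\big)$ when $J$ agrees with the halting rule, and zero otherwise. Therefore, for large $m$,
\[
\E_{\mathbb Q}\mathcal L_u^2=K\,\E\Big[e^{\sum_t(\theta_t\xi_t-\theta_t^2/2)}\,e^{\sum_t\theta_t^2}\ \Big|\ u\Big]\le Ke^{3\eta\lambda^2}\le e^R .
\]
Here we used that the first exponential is a martingale with mean one. By Cauchy--Schwarz, for any event $\mathcal E$ about $(u,W)$,
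\begin{equation}\label{eq:transfer}
\sup_W\nu\{u:(u,W)\in\mathcal E\}\le2e^{-2R}\quad\Longrightarrow\quad\P[\mathcal E]\le\sqrt2\,e^{-R/2}=o(1).
\end{equation}

\paragraph{Step 3: The posterior mean is small, even given one factor.}
Let $\Sigma=\E[u_2u_2^\top\mid u_1,W]$, which has trace one. For fixed $\Sigma$, at least half of the unit vectors $v$ satisfy $|\Sigma^{1/2}v|^2\le2/m$. By~\eqref{eq:conc} and~\eqref{eq:transfer}, with probability $1-o(1)$ we have $|\Sigma^{1/2}u_2|\le\sqrt{2/m}+s\|\Sigma\|^{1/2}$. Hence
\[
\E\|\Sigma\|_F^2=\E\ip{u_2,\Sigma u_2}\le2s^2\big(\E\|\Sigma\|_F^2\big)^{1/2}+o(1),
\]
and so $\E\|\Sigma\|_F^2\le4s^4+o(1)$.

Let $u'$ be a conditionally independent copy of $u$ given $(u_1,W)$. Then $\E\ip{u_2,u_2'}^2=\E\|\Sigma\|_F^2$. The same argument bounds $\E\ip{u_3,u_3'}^2$. Thus $\bar U=\E[U\mid u_1,W]$ satisfies
\begin{equation}\label{eq:post}
\E|\bar U|^2=\E\prod_{j\ge2}\ip{u_j,u_j'}\le\E\big|\ip{u_2,u_2'}\ip{u_3,u_3'}\big|\le4s^4+o(1).
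\end{equation}
This is the only place where we use $p\ge3$.

\paragraph{Step 4: Little is learned about any one factor.}
Let $\mathcal F_t$ record the observations and halting decisions through step $t$. Expand the mutual information $I(u_1;W)$ by the chain rule, in chronological order.

The halting decisions contribute at most the sum of their conditional entropies. This is at most the expected logarithmic loss of any predictor. Predict a halt at the $i$-th checkpoint with probability $1/(K-i+1)$. The total loss is at most $\ln K$ on every run.

The observation $w_t$ contributes at most the expected KL divergence of its law given $(u_1,\mathcal F_{t-1})$ from $\mathcal N(0,1)$. Bound this by the $\chi^2$ divergence. If $\theta_t'$ is a conditionally independent copy of $\theta_t$, the resulting bound is
\[
\E e^{\theta_t\theta_t'}-1\le\E\big(\E[\theta_t\mid u_1,\mathcal F_{t-1}]\big)^2+\lambda^{-2}\E\theta_t^2\le\lambda^2\,\E\ip{b_t,\bar U}^2+\lambda^{-2}\E\theta_t^2 .
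\]
The first inequality uses $e^x\le1+x+x^2$ for $|x|\le1$. The second is Jensen's inequality, as $b_t$ is $\mathcal F_{t-1}$-measurable. Sum over $t$, and use $\Pi\preceq I$ and~\eqref{eq:post}:
\[
I(u_1;W)\le\ln K+1+\lambda^2\,\E|\bar U|^2\le\big(4\Lambda s^4+o(1)\big)m .
\]
The same argument applies to every factor.

Let $P$ be a projection of rank at most $k$ that is determined by $W$. For fixed $P$, a uniform unit vector $v$ and a standard Gaussian vector $g$, Jensen's inequality gives $\E e^{m|Pv|^2/4}\le\E e^{|Pg|^2/4}\le2^{k/2}$. The variational formula for KL divergence then yields
\begin{equation}\label{eq:proj}
\E|Pu_j|^2\le\frac4m\big(I(u_j;W)+k\big)\le C\Lambda^3\eta^2+\frac{4k}m+o(1).
\end{equation}

\paragraph{Step 5: The referee rarely halts.}
Apply Lemma~\ref{lem:fixed} to $\Pi$. By~\eqref{eq:transfer}, its conclusion holds for the true spike with probability $1-o(1)$. Also $|\Pi^{1/2}U|\le1$ always. Using~\eqref{eq:proj} with $k=\eta^2m$, we get
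\[
\E|\Pi^{1/2}U|\le C\Lambda^{3/2}\eta+o(1).
\]
A halt implies $|\Pi^{1/2}U|\ge\sqrt\eta$, so it has probability at most $C\Lambda^{3/2}\sqrt\eta+o(1)$. Without a halt, the process agrees with the original strategy. Apply~\eqref{eq:proj} to the projection onto each output $\hat u_j$. For the original strategy, we obtain
\[
\P\Big[\max_j|\ip{\hat u_j,u_j}|>\kappa\Big]\le C\Lambda^{3/2}\sqrt\eta+C\Lambda^3\eta^2/\kappa^2+o(1).
\]
This is at most $\kappa$ for small $\eta$ and large $m$. \qed

\section{Proof of Lemma~\ref{lem:taylor}}\label{app:taylor}

Let $H_q(z)=(-1)^qe^{\|z\|^2/2}\,\nabla^qe^{-\|z\|^2/2}$ be the Hermite tensor of order $q$, and let $Z\sim\mathcal N(0,I_d)$. We use the identity $\E[g(Z)\otimes H_q(Z)]=\E\nabla^qg(Z)$ and the bound $\E\ip{S,H_q(Z)}^2\le q!\,\|S\|_F^2$.

Let $\gamma_j=(-1)^{j+1}\binom pj$. Then $\sum_{j=1}^p\gamma_j=1$, and $\sum_{j=1}^p\gamma_jj^l=0$ for $1\le l<p$. Draw independent copies $Z_1,\dots,Z_M$ of $Z$, where $M=\lceil Cd^{2p}/(\beta\varrho^{2p})\rceil$. Set $L_1(g)=\nabla g(x)$, and for $2\le k\le p$ set
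\[
L_k(g)=d^{(k-1)/2}\sum_{j=1}^p\gamma_j\,j^{1-k}\avg_{l\le M}\Big(\nabla g\big(x+j\varrho Z_l/\sqrt d\big)-\nabla g(x)\Big)\otimes H_{k-1}(Z_l).
\]

\paragraph{Sensitivity.}
For $q<p$, consider the empirical second-moment matrix of the vectorized tensors $H_q(Z_l)$. Its mean has norm at most $q!$, and each entry has variance at most $C/M$. So with probability at least $1-\beta/2$, all these matrices have norm at most $q!+1$. If this fails, we replace $L$ by zero. Otherwise, Cauchy--Schwarz gives
\[
\Big\|\avg_l v_l\otimes H_q(Z_l)\Big\|_F\le\sqrt{q!+1}\,\max_l\|v_l\|
\]
for all vectors $v_l$. This proves the first property.

\paragraph{Accuracy.}
Consider $L$ before this replacement, and let $k\ge2$. By the Hermite identity,
\[
\E L_k(f)=\varrho^{k-1}\sum_{j=1}^p\gamma_j\,\E\nabla^kf\big(x+j\varrho Z/\sqrt d\big).
\]
Expand $\nabla^kf$ around $x$ to order $p-k$. The nonconstant terms cancel by the choice of $\gamma_j$, and the remainder has expected norm at most $C\varrho^{p+1-k}$. Hence $\|\E L_k(f)-\varrho^{k-1}\nabla^kf(x)\|\le C\varrho^p$.

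Smoothness gives $\E\|L_k(f)-\E L_k(f)\|_F^2\le Cd^{2p}/M$. So with probability at least $1-\beta/2$, all sampling errors are at most $\varrho^p$. Every $A$ as in the lemma then satisfies $\|A_k-\varrho^{k-1}\nabla^kf(x)\|\le C\varrho^p$ for all $k$, with $C$ independent of $c_1$. By~\eqref{eq:model}, $\mathsf m_A(h)$ differs from the degree-$p$ Taylor polynomial of $f(x+h)-f(x)$ by at most $2Cc_1w(h)$. This is at most $w(h)/12$ for small $c_1$. The Taylor remainder is at most $\|h\|^{p+1}/(p+1)!\le w(h)/6$, which proves the second property. \qed

\end{document}
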